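# Nonnegative Sparse PCA by Thresholding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Asteris, Papailiopoulos and Dimakis showed that the nonnegative $k$-sparse principal component of an $n\times n$ positive semidefinite (PSD) matrix can be approximated in time $O(n^{d+1}+n^dk^d)$, within a factor governed by the eigenvalue ratio $\lambda_{d+1}/\lambda_1$. We give a short, self-contained proof of this theorem, with the same factor and running time $O(n^{d+1})$.

The proof studies a single maximizer of the rank-$d$ problem. Exchanging two of its coordinates shows that a certain polyhedron in $\mathbb{R}^d$ is nonempty. Any vertex of that polyhedron reveals the support, and an ordinary eigenvector computation recovers the entries. We need no hyperplane arrangement, no constrained quadratic solver, and no general position assumption.

## 1. Introduction

Let $\mathbf{A}\neq\mathbf{0}$ be an $n\times n$ PSD matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf{u}_1,\dots,\mathbf{u}_n$, and put $\lambda_{n+1}=0$. The principal component (PC) $\mathbf{u}_1$ maximizes $\mathbf{x}^T\mathbf{A}\mathbf{x}$ on the unit sphere. A component is easier to interpret when it uses few features and weights them all positively.

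**Nonnegative sparse PC.** For $k\in[n]$, these two requirements give the NP-hard problem

$$\mathsf{OPT}=\max_{\mathbf{x}\in\mathbb{S}^n_k}\mathbf{x}^T\mathbf{A}\mathbf{x},\qquad \mathbb{S}^n_k=\{\mathbf{x}\in\mathbb{R}^n:\ \|\mathbf{x}\|=1,\ \|\mathbf{x}\|_0\le k,\ \mathbf{x}\ge\mathbf{0}\}. \tag{1}$$

Asteris et al. (2014a) approximate (1) by an exact maximizer of

$$\mu=\max_{\mathbf{x}\in\mathbb{S}^n_k}\mathbf{x}^T\mathbf{A}_d\mathbf{x},\qquad \mathbf{A}_d=\sum_{i=1}^d\lambda_i\mathbf{u}_i\mathbf{u}_i^T. \tag{2}$$

Their main result (their Theorem 1) bounds the quality of such a maximizer and the time needed to find it. The quality bound is a brief spectral estimate. The difficulty lies in solving (2).

**Our contribution.** We solve (2) by a simpler algorithm, whose correctness takes three short lemmas. It returns the same object as the original algorithm, an exact maximizer of (2), and it dispenses with both of the original subroutines. This proves the theorem for every $\mathbf{A}$, $k$ and $d$, and removes the term $n^dk^d$ from the running time.

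### 1.1. Related Work

Computing candidate solutions from $d$-tuples of rows of a low-rank factor is the method of Karystinos & Liavas (2010) and, for sparse PCA, of Asteris et al. (2014b). Papailiopoulos et al. (2013) combined it with spectral truncation. Asteris et al. (2014a) added nonnegativity by means of two subroutines:

- The first lists supports by following the intersections of $n+1$ hypersurfaces down through the dimensions. Its analysis assumes general position and appeals to perturbation.
- The second maximizes a quadratic form over the unit vectors of a polyhedral cone. It recurses on the dimension and costs $O(k^d)$ per support.

We keep their outer scheme. Appendix A is a condensed form of their spectral estimate.

Later exact methods use hyperplane arrangements (Del Pia, 2023; Han et al., 2026; Soltanalian & Mousavi, 2026). The closest is that of Han et al. (2026, Proposition 12). They obtain $O(n^d)$ candidate supports for (2) from a general theory of comonotone sets and a lifting argument, and then run a fixed-support routine on each. They already seek the exact support of an optimum, as we do. Their framework covers many problems that ours does not.

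Several of our ingredients are known, and we prove each in the form needed. Lemma 3.1 is a standard property of minimal zeros of copositive matrices (Hildebrand, 2014, Lemma 3.7). Coordinate exchanges serve as optimality conditions in Beck & Eldar (2013) and Beck & Vaisbourd (2016). Our inequality (6) is an instance of the quadratic margin of Soltanalian & Mousavi (2026, Theorem 3.2). Index-dependent right-hand sides recall the perturbation method of Charnes (1952), and the vertex argument in Lemma 4.1 is textbook linear programming.

**Differences from earlier proofs.** Earlier proofs divide a parameter space into cells and account for all of them. This requires either an algorithm that constructs arrangements or an analysis of the ties where cells meet. We instead use optimality to open a gap, of a size known in advance, between one optimal support and its complement. The support can then be read off at *every* point of a closed polyhedron, even at its most degenerate vertex. To our knowledge this use of the gap is new. It reduces the geometry to the existence of one vertex.

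## 2. Algorithm Overview

If $d>\operatorname{rank}\mathbf{A}$, we lower $d$ to $\operatorname{rank}\mathbf{A}$, which changes neither $\mathbf{A}_d$ nor $\lambda_{d+1}$.

**Step 1.** *Factor $\mathbf{A}_d$.* Write $\mathbf{A}_d=\mathbf{V}\mathbf{V}^T$, where $\mathbf{V}=[\sqrt{\lambda_1}\mathbf{u}_1\ \cdots\ \sqrt{\lambda_d}\mathbf{u}_d]$ has rank $d$. Denote its *rows* by $\mathbf{v}_1^T,\dots,\mathbf{v}_n^T$. For an index set $\mathcal{I}$, let $\mathbf{V}_{\mathcal{I}}$ consist of the rows in $\mathcal{I}$.

**Step 2.** *Set thresholds.* Take the largest $\delta>0$ such that

$$\|\mathbf{v}_i-\mathbf{v}_j\|^2\ge 2n\delta\lambda_1\quad\text{whenever }\mathbf{v}_i\ne\mathbf{v}_j, \tag{3}$$

or $\delta=1$ if all rows coincide. Put $t_i=1+i\delta$ for $i=0,\dots,n$.

**Step 3.** *List supports.* Solve every nonsingular system of $d$ equations, each of the form $\mathbf{v}_j^T\mathbf{c}=t_j$ or $\mathbf{v}_j^T\mathbf{c}=t_{j-1}$. Each solution $\mathbf{c}$ proposes the support

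$$\mathcal{I}(\mathbf{c})=\{i\in[n]:\ \mathbf{v}_i^T\mathbf{c}\ge t_i\}. \tag{4}$$

**Step 4.** *Compare eigenvectors.* On each proposed support of admissible size, take the entrywise absolute value of a leading eigenvector. Keep the best result.

> **Algorithm 1** Threshold Nonnegative Sparse PCA
>
> **input** PSD matrix $\mathbf{A}$, and $k,d\in[n]$.
>
> 1. Compute $\mathbf{V}$ and $t_0,\dots,t_n$.
> 2. **For all** $\mathcal{J}\subseteq[n]$ with $|\mathcal{J}|=d$ and $\mathbf{V}_{\mathcal{J}}$ invertible, and **all** $\mathbf{b}\in\prod_{j\in\mathcal{J}}\{t_{j-1},t_j\}$:
>    - Set $\mathcal{I}\leftarrow\mathcal{I}(\mathbf{V}_{\mathcal{J}}^{-1}\mathbf{b})$. Skip this iteration unless $1\le|\mathcal{I}|\le k$.
>    - Compute any unit leading eigenvector $\mathbf{z}$ of $\mathbf{V}_{\mathcal{I}}\mathbf{V}_{\mathcal{I}}^T$.
>    - Record the vector with entries $|z_i|$ on $\mathcal{I}$ and $0$ elsewhere.
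>
> **output** a recorded vector $\mathbf{x}_d$ with the largest value of $\|\mathbf{V}^T\mathbf{x}_d\|^2$.

### 2.1. Approximation Guarantees

**Theorem 1.** *Let $\mathbf{A}$ be a nonzero $n\times n$ PSD matrix and let $k,d\in[n]$. Algorithm 1 finds a maximizer $\mathbf{x}_d\in\mathbb{S}^n_k$ of (2) in time $O(n^{d+1})$. Every maximizer $\mathbf{x}_d$ of (2) satisfies*

$$\mathbf{x}_d^T\mathbf{A}\mathbf{x}_d\ \ge\ \rho_d\cdot\mathsf{OPT},\qquad\text{where}\quad \rho_d=\frac{\mu}{\mathsf{OPT}}\ \ge\ \max\left\{\frac{k}{2n},\ \frac{1}{1+2\frac nk\lambda_{d+1}/\lambda_1}\right\}.$$

We measure time as Asteris et al. (2014a) do: real arithmetic is exact, and a symmetric eigenproblem of order $m$ costs $O(m^3)$. Step 1 is common to both algorithms and fits within the bound when $d\ge2$. For $d=1$, both bounds take the leading eigenpair of $\mathbf{A}$ as given.

Sections 3 and 4 prove the first assertion of the theorem. Appendix A proves the second.

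## 3. Proposed Scheme

### 3.1. Rank 1: Why the thresholds increase

Let $\mathbf{V}=(1,\dots,1)^T$, so that every set of $k$ indices is an optimal support. A common threshold would select all indices or none. With increasing thresholds, $c=t_k$ selects $\{1,\dots,k\}$. This suggests aiming for the optimum that uses the earliest indices.

### 3.2. Rank $d$: A distinguished maximizer

Maximizers of (2) exist by compactness. For the rest of Sections 3 and 4, fix

$$\text{a maximizer }\mathbf{x}\text{ whose support }\mathcal{K}\text{ has the least index sum }\textstyle\sum_{i\in\mathcal{K}}i.$$

Clearly $\mu\le\lambda_1$. Also $\mu\ge\max_i\|\mathbf{v}_i\|^2>0$, because coordinate vectors are feasible.

**Recovering the entries.** Once $\mathcal{K}$ is known exactly, the sign constraints can be dropped.

**Lemma 3.1.** *The largest eigenvalue of $\mathbf{V}_{\mathcal{K}}\mathbf{V}_{\mathcal{K}}^T$ is $\mu$, and its eigenspace is spanned by $\mathbf{x}_{\mathcal{K}}$.*

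*Proof.* Let $\mathbf{M}=\mu\mathbf{I}-\mathbf{V}_{\mathcal{K}}\mathbf{V}_{\mathcal{K}}^T$. Since $|\mathcal{K}|\le k$, we have $\mathbf{w}^T\mathbf{M}\mathbf{w}\ge0$ for all $\mathbf{w}\ge\mathbf{0}$, with equality at the strictly positive vector $\mathbf{x}_{\mathcal{K}}$. For any $\mathbf{z}$ and all small $s$ of either sign, the choice $\mathbf{w}=\mathbf{x}_{\mathcal{K}}+s\mathbf{z}$ therefore gives

$$2s\,\mathbf{z}^T\mathbf{M}\mathbf{x}_{\mathcal{K}}+s^2\,\mathbf{z}^T\mathbf{M}\mathbf{z}\ \ge\ 0.$$

Hence $\mathbf{M}\mathbf{x}_{\mathcal{K}}=\mathbf{0}$ and $\mathbf{M}\succeq\mathbf{0}$.

Suppose that a nonzero $\mathbf{z}\in\ker\mathbf{M}$ is orthogonal to $\mathbf{x}_{\mathcal{K}}$. Then $\mathbf{z}$ has a negative entry, so we can increase $s$ from $0$ until an entry of $\mathbf{x}_{\mathcal{K}}+s\mathbf{z}$ first vanishes. This vector is nonzero, nonnegative and in $\ker\mathbf{M}$. Normalizing it gives a maximizer supported on a proper subset of $\mathcal{K}$, contrary to the choice of $\mathbf{x}$. □

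**Separating the support.** Next we show that the thresholds separate $\mathcal{K}$ from its complement with a full step to spare.

**Lemma 3.2.** *The following system has a solution $\mathbf{c}\in\mathbb{R}^d$:*

$$\mathbf{v}_i^T\mathbf{c}\ge t_i\quad(i\in\mathcal{K}),\qquad\quad \mathbf{v}_j^T\mathbf{c}\le t_{j-1}\quad(j\notin\mathcal{K}). \tag{5}$$

*Proof.* Let $\mathbf{y}=\mathbf{V}\mathbf{V}^T\mathbf{x}$. By Lemma 3.1, $y_i=\mu x_i>0$ for $i\in\mathcal{K}$. Fix $i\in\mathcal{K}$ and $j\notin\mathcal{K}$, and exchange these two coordinates of $\mathbf{x}$. The resulting vector $\mathbf{x}'$ is feasible, and $\mathbf{V}^T\mathbf{x}'=\mathbf{V}^T\mathbf{x}+x_i(\mathbf{v}_j-\mathbf{v}_i)$. Thus

$$0\ \ge\ \|\mathbf{V}^T\mathbf{x}'\|^2-\mu\ =\ 2x_i(y_j-y_i)+x_i^2\|\mathbf{v}_i-\mathbf{v}_j\|^2 .$$

Dividing by $2x_iy_i=2\mu x_i^2$ gives

$$\frac{y_j}{y_i}\ \le\ 1-\frac{\|\mathbf{v}_i-\mathbf{v}_j\|^2}{2\mu}. \tag{6}$$

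The right side is at most $t_{j-1}/t_i$:

- If $\mathbf{v}_i\ne\mathbf{v}_j$, then by (3) and $\mu\le\lambda_1$ it is at most $1-n\delta\le 1/(1+n\delta)=t_0/t_n\le t_{j-1}/t_i$.
- If $\mathbf{v}_i=\mathbf{v}_j$, then $\mathbf{x}'$ is also a maximizer. The choice of $\mathbf{x}$ forces $j>i$, so $1\le t_{j-1}/t_i$.

Put $\tau=\min_{i\in\mathcal{K}}y_i/t_i>0$. Then $y_i\ge\tau t_i$ for all $i\in\mathcal{K}$. The bound just proved, at the minimizing $i$, gives $y_j\le\tau t_{j-1}$ for all $j\notin\mathcal{K}$. So $\mathbf{c}=\mathbf{V}^T\mathbf{x}/\tau$ solves (5). □

## 4. The Threshold Enumeration

**Lemma 4.1.** *In some iteration of Algorithm 1, $\mathcal{I}=\mathcal{K}$.*

*Proof.* Choose a solution $\mathbf{c}$ of (5) at which as many inequalities as possible are tight. We claim that the rows of the tight inequalities span $\mathbb{R}^d$. Otherwise some $\mathbf{h}\ne\mathbf{0}$ is orthogonal to all of them, while $\mathbf{V}\mathbf{h}\ne\mathbf{0}$ because $\mathbf{V}$ has rank $d$. We could then move $\mathbf{c}$ along $\mathbf{h}$ or $-\mathbf{h}$ until a further inequality first became tight, a contradiction.

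Let $\mathcal{J}$ index $d$ independent tight rows, and let $\mathbf{b}$ list their right-hand sides in (5). The algorithm tries this pair and obtains $\mathbf{V}_{\mathcal{J}}^{-1}\mathbf{b}=\mathbf{c}$. Since $t_{j-1}<t_j$, comparing (4) with (5) gives $\mathcal{I}(\mathbf{c})=\mathcal{K}$. □

**Correctness.** Every recorded vector lies in $\mathbb{S}^n_k$. In the iteration supplied by Lemma 4.1, Lemma 3.1 forces $\mathbf{z}=\pm\mathbf{x}_{\mathcal{K}}$, so $\mathbf{x}$ is recorded. The output therefore maximizes (2).

**Running time.** Finding $\delta$ costs $O(n^2d)$, which is $O(n^{d+1})$. In each iteration, solving the system and forming $\mathcal{I}$ costs $O(d^3+nd)$. To obtain $\mathbf{z}$, take a leading eigenvector $\mathbf{g}$ of the $d\times d$ matrix $\mathbf{V}_{\mathcal{I}}^T\mathbf{V}_{\mathcal{I}}$ and normalize $\mathbf{V}_{\mathcal{I}}\mathbf{g}$. This vector is nonzero because (4) selects only nonzero rows. Including the evaluation of the candidate, an iteration costs $O(nd^2)$. There are at most $2^d\binom nd$ iterations, and

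$$2^d\binom nd\, nd^2\ \le\ \frac{2^dd^2}{d!}\,n^{d+1}\ \le\ 12\,n^{d+1}.$$

The total is $O(n^{d+1})$, with a constant independent of $k$ and $d$.

## 5. Conclusions

One choice of maximizer removes both obstacles in the original proof. Its support cannot be shrunk, so its entries form the unique leading eigenvector of a principal submatrix, up to sign. No exchange of coordinates can increase its value, so its support is separated by a gap and can be read off at a vertex. As a result, the bound $O(n^{d+1})$ of Asteris et al. (2014b) for rank-$d$ sparse PCA also holds under nonnegativity constraints.

## References

Asteris, M., Papailiopoulos, D. S., and Dimakis, A. G. Nonnegative sparse PCA with provable guarantees. In *Proceedings of the 31st International Conference on Machine Learning*, JMLR W&CP 32, 2014a.

Asteris, M., Papailiopoulos, D. S., and Karystinos, G. N. The sparse principal component of a constant-rank matrix. *IEEE Transactions on Information Theory*, 60(4), 2014b. arXiv:1312.5891.

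Beck, A. and Eldar, Y. C. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3), 2013. arXiv:1203.4580.

Beck, A. and Vaisbourd, Y. The sparse principal component analysis problem: Optimality conditions and algorithms. *Journal of Optimization Theory and Applications*, 170, 2016. arXiv:1507.08029.

Charnes, A. Optimality and degeneracy in linear programming. *Econometrica*, 20(2), 1952.

Del Pia, A. Sparse PCA on fixed-rank matrices. *Mathematical Programming*, 198, 2023. arXiv:2201.02487.

Han, S., Li, L., and Li, Y. A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427, 2026.

Hildebrand, R. Minimal zeros of copositive matrices. *Linear Algebra and its Applications*, 459, 2014. arXiv:1401.0134.

Karystinos, G. N. and Liavas, A. P. Efficient computation of the binary vector that maximizes a rank-deficient quadratic form. *IEEE Transactions on Information Theory*, 56(7):3581–3593, 2010.

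Papailiopoulos, D. S., Dimakis, A. G., and Korokythakis, S. Sparse PCA through low-rank approximations. In *Proceedings of the 30th International Conference on Machine Learning*, 2013. arXiv:1303.0551.

Soltanalian, M. and Mousavi, A. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.

## A. Approximation Guarantees

**Proof of Theorem 1.** Section 4 established exactness and the running time. For the approximation factor we follow Asteris et al. (2014a).

Choose the sign of $\mathbf{u}_1$ so that its positive part $\mathbf{p}$ has $\|\mathbf{p}\|^2\ge1/2$. Let $\mathbf{w}$ keep the $k$ largest of the $n$ entries of $\mathbf{p}$ and be zero elsewhere. Then $\mathbf{u}_1^T\mathbf{w}=\|\mathbf{w}\|^2\ge k/(2n)$. Since $\mathbf{w}/\|\mathbf{w}\|\in\mathbb{S}^n_k$,

$$\mu\ \ge\ \lambda_1\frac{(\mathbf{u}_1^T\mathbf{w})^2}{\|\mathbf{w}\|^2}\ \ge\ \frac{k}{2n}\,\lambda_1. \tag{7}$$

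Now $\mathbf{A}_d\preceq\mathbf{A}\preceq\mathbf{A}_d+\lambda_{d+1}\mathbf{I}$. The first inequality gives $\mathbf{x}_d^T\mathbf{A}\mathbf{x}_d\ge\mu=\rho_d\cdot\mathsf{OPT}$ for every maximizer $\mathbf{x}_d$ of (2). The second gives $\mathsf{OPT}\le\mu+\lambda_{d+1}$. Together with $\mathsf{OPT}\le\lambda_1$ and (7), this yields

$$\rho_d\ \ge\ \max\left\{\frac{\mu}{\lambda_1},\ \frac{1}{1+\lambda_{d+1}/\mu}\right\}\ \ge\ \max\left\{\frac{k}{2n},\ \frac{1}{1+2\frac nk\lambda_{d+1}/\lambda_1}\right\}.\qquad\blacksquare$$
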